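# Sharp Limits of the Bootstrap in the Kernel Test for Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kellner and Celisse test normality in a Hilbert space by comparing the kernel embeddings of the sample and of the fitted Gaussian law. They calibrate the test by a linearized ("fast") multiplier bootstrap. We determine how far this calibration extends when the mean and the covariance are unknown.

For a fixed Gaussian law and a bounded continuous kernel, we give a necessary and sufficient condition for asymptotic validity. Every translation-invariant kernel satisfies it. All kernels with an $s$-Hölder feature map satisfy it if and only if the covariance eigenvalues obey $j\lambda_j^s\to0$. For each Gaussian law of infinite rank, some characteristic kernel has Type-I error tending to one.

We then let the covariance vary with $n$, with effective rank $r$, and use a Gaussian kernel whose squared bandwidth is of the order of the trace. With Rademacher multipliers, the fast bootstrap is valid exactly when $r=o(n^{2/3})$, and its Type-I error tends to one when $r\gg n^{2/3}$. With any other fixed multiplier law having six moments, it is valid exactly when $r=o(n^{1/3})$. Within the range $r=o(n)$, the classical parametric bootstrap has threshold $n^{1/2}$, while an explicit correction of the fast bootstrap is valid throughout.

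## 1 Introduction

Gaussian models are common for curves and for data mapped into a feature space. In such spaces the sample cannot be whitened, so the null law of a normality statistic depends on an unknown operator and is usually approximated by resampling. Kellner and Celisse [10] use the Maximum Mean Discrepancy (MMD) between the sample and the fitted Gaussian law. To avoid refitting that law at each replication, they adapt the weighted bootstrap of Kojadinovic and Yan [12], and they recommend the resulting test for high-dimensional data.

Their validity result [10, Proposition 4.4] keeps the distribution fixed and relies on a Fréchet derivative of the embedding with respect to the covariance. Henze and Jiménez-Gamero [7] justify the classical parametric bootstrap, also for a fixed distribution, when the kernel is the Fourier transform of a probability measure with four moments. The composite kernel tests of [3, 11] concern finite-dimensional parameters. Normality tests with guarantees in growing dimension [2, 4] use other statistics. These results leave open which kernels and which dimensions the test of [10] can handle.

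We answer the first question for bounded continuous kernels, and the second for the Gaussian kernel at its usual scale. For a fixed law, the only obstacle is the response of the embedding to a random dilation of size $n^{-1/2}$. This leads to an exact regularity threshold, with counterexamples beyond it. In growing dimension, three standard calibrations break down at three different powers of $n$, whatever the shape of the spectrum.

Several ingredients come from earlier work. Fang and Koike [5, Proposition 3.1] showed that multipliers with nonconstant square distort the norm of a high-dimensional mean, and the same effect produces our exponent $1/3$. Our Gaussian approximation of degenerate U-statistics is a Lindeberg argument, as in [8]. The first-order Fourier expansion of the statistic appears in [7]. Smoothness thresholds for general functionals of a covariance operator are studied in [13]. Our main tool is Mehler's formula, applied once to bootstrap directions and once to Fourier frequencies.

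Section 2 fixes the notation. Section 3 treats the kernel and Section 4 the dimension. Proofs are given in the Appendix.

## 2 Framework

Let $Y_1,\dots,Y_n$ be i.i.d. $\mathcal N(m,\Sigma)$ in a separable real Hilbert space $\mathcal H$. The trace-class operator $\Sigma\ne0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $e_1,e_2,\dots$.

Throughout, a *kernel* $\bar k$ is positive semi-definite, bounded and continuous. Its feature map is $\phi(y)=\bar k(y,\cdot)$, and we assume that $\phi(Y_1)$ is not almost surely constant. The kernel is *$s$-Hölder* if $\|\phi(y)-\phi(y')\|\le C\|y-y'\|^s$.

Write $N[m,\Sigma]=\mathbb E\phi(Y_1)$, $\hat m=\frac1n\sum_jY_j$ and $\hat\Sigma=\frac1n\sum_j(Y_j-\hat m)^{\otimes2}$. The statistic of [10] is
$$T_n=\|S_n\|^2,\qquad S_n=\frac1{\sqrt n}\sum_j\phi(Y_j)-\sqrt n\,N[\hat m,\hat\Sigma].$$

The multipliers $Z_j$ are i.i.d. and independent of the data. Their law is fixed, with mean $0$, variance $1$ and a finite sixth moment. Put
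$$w_j=Z_j-\bar Z,\qquad m^*=\frac1n\sum_jw_jY_j,\qquad \Sigma^*=\frac1n\sum_jw_j(Y_j-\hat m)^{\otimes2}.$$
We center $\Sigma^*$ at $\hat m$, as in the proof given in [10]. The fast bootstrap replication is
$$T_n^*=\|S_n^*\|^2,\qquad S_n^*=\frac1{\sqrt n}\sum_jw_j\phi(Y_j)-\sqrt n\,\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}N[\hat m+\varepsilon m^*,\hat\Sigma+\varepsilon\Sigma^*].$$
This directional derivative exists for every kernel (Appendix A.1). The classical replication $T_n^\circ$ is $T_n$ computed on $n$ draws from $\mathcal N(\hat m,\hat\Sigma)$.

**Definition 2.1 (Validity).** The p-value of a bootstrap is the conditional probability $p_n$, given the data, that a replication is at least $T_n$. The bootstrap is *valid* if $p_n$ converges in law to the uniform distribution on $[0,1]$.

The test rejects when $p_n\le\alpha$. Using $B\to\infty$ replications changes $p_n$ by $o_P(1)$ and does not affect our results.

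Let $h(Y_j)$ be what remains of $\phi(Y_j)$ after removing its Hermite components of degrees $0$, $1$ and $2$. We set
$$H_{jl}=\langle h(Y_j),h(Y_l)\rangle,\qquad U_n=\frac1n\sum_{j\ne l}H_{jl},\qquad U_n^*=\frac1n\sum_{j\ne l}Z_jZ_lH_{jl}.$$

## 3 Influence of the kernel

In this section the law $\mathcal N(m,\Sigma)$ and the kernel do not depend on $n$.

### 3.1 A criterion for validity

In infinite dimension, $N$ can be discontinuous for the Hilbert–Schmidt norm used in [10], even for the Gaussian kernel $e^{-\sigma\|y-y'\|^2}$. Indeed, adding $1/J$ to $\lambda_{J+1},\dots,\lambda_{2J}$ is a vanishing perturbation, yet it multiplies $\|N\|^2=\det(I+4\sigma\Sigma)^{-1/2}$ by a factor tending to $e^{-2\sigma}$. The criterion below assumes no differentiability.

Let $G\sim\mathcal N(0,\Sigma)$, and let $t_n>0$ be independent of $G$ with $t_n^2\sim(1+\chi^2_{n-1})/n$. Define the *dilation bias*
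$$\delta_n=\mathbb E\phi(m+t_nG)-\mathbb E\phi(m+G).$$

**Theorem 3.1 (Validity criterion).** The fast bootstrap is valid if and only if $\sqrt n\|\delta_n\|\to0$. Otherwise,
$$\limsup_n\mathbb P(p_n\le\alpha)>\alpha\qquad\text{for every }\alpha\in(0,1).$$
If $\sqrt n\|\delta_n\|\to\infty$, then $p_n\to0$ in probability.

### 3.2 The regularity threshold

**Theorem 3.2 (Admissible kernels).**

1. The fast bootstrap is valid if the kernel is translation-invariant, or if $\Sigma$ has finite rank.
2. Let $0<s\le1$. It is valid for every $s$-Hölder kernel if and only if $j\lambda_j^s\to0$. If $j\lambda_j^s\to\infty$, then $p_n\to0$ in probability for some characteristic $s$-Hölder kernel.
3. If $\Sigma$ has infinite rank, then $p_n\to0$ in probability for some uniformly continuous characteristic kernel.

Since $j\lambda_j\to0$ for every trace-class operator, kernels with a Lipschitz feature map are always admissible. So is the Laplace kernel, by the first statement. For Brownian motion in $L^2[0,1]$, all $s$-Hölder kernels are admissible exactly when $s>1/2$.

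The counterexamples are explicit and depend on the null law. They have the form
$$\bar k(y,y')=e^{-\|y-y'\|^2}+\sum_{l\ge1}\omega_lf_l(y)f_l(y'),\tag{1}$$
where the weights $\omega_l\ge0$ are summable and
$$f_l(y)=\cos\bigg[\Big(\sum_{2^{l-1}<j\le2^l}\frac{\langle y-m,e_j\rangle^2}{\lambda_j}\Big)^{1/2}-2^{(l-1)/2}\bigg].$$

## 4 Influence of the dimension

We now take $\bar k(y,y')=e^{-\sigma\|y-y'\|^2}$ and let $m$, $\Sigma$ and the deterministic parameter $\sigma$ depend on $n$. Define
$$\tau=2\sigma\operatorname{Tr}\Sigma,\qquad r=\frac{(\operatorname{Tr}\Sigma)^2}{\operatorname{Tr}(\Sigma^2)}.$$
Throughout this section, **$\tau$ stays in a compact subset of $(0,\infty)$**. This is the scale targeted by the median heuristic. The effective rank $r$ equals $d$ for an isotropic law on $\mathbb R^d$.

### 4.1 Three thresholds

**Theorem 4.1 (Critical effective rank).** For every such sequence of laws and bandwidths, each bootstrap below is valid if and only if $r/r_n^{\rm crit}\to0$. When $r/r_n^{\rm crit}\to\infty$, its p-value converges in probability to the stated limit.

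| Bootstrap | $r_n^{\rm crit}$ | Limit of $p_n$ |
|---|---|---|
| Fast, non-Rademacher multipliers | $n^{1/3}$ | $1/2$ |
| Classical, assuming $r=o(n)$ | $n^{1/2}$ | $1/2$ |
| Fast, Rademacher multipliers | $n^{2/3}$ | $0$ |

Thus none of the multiplier laws of Section 2 extends Proposition 4.4 of [10] to $r\asymp n^{2/3}$. For an isotropic Gaussian sample with $d\gg n^{2/3}$, the Rademacher version rejects the true hypothesis with probability tending to one. When $p_n\to1/2$, a test at level $\alpha<1/2$ has vanishing power against every contiguous alternative.

The covariance specified in the $d=100$ experiment of [10] is proportional to $\operatorname{diag}(j^{-2})$. Its effective rank is below $2.5$, so that experiment does not probe these regimes.

### 4.2 A second-order expansion and a corrected bootstrap

Put
$$\beta(\tau)=e^{-\tau}\Big(\frac{\tau^3}2+\frac{3\tau^4}{16}\Big),\qquad \epsilon_n=\frac1{\sqrt n}\Big(\frac1r+\frac1n\Big).$$

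**Proposition 4.2.** With Rademacher multipliers,
$$T_n-T_n^*=U_n-U_n^*-\Big(\frac{|w|^2}n-1\Big)\mathbb EH_{11}+\frac{\beta(\tau)}n+O_P(\epsilon_n).\tag{2}$$
With other multipliers, (2) holds with an additional error $O_P((nr)^{-1/2})$.

The U-statistics in (2) fluctuate only at scale $r^{-3/2}$, because fitting the Gaussian law removes the degrees $1$ and $2$. The next term has size $n^{-1/2}$ unless $Z_j^2=1$. The term $\beta(\tau)/n$ is positive for every multiplier law. Comparing these sizes gives the exponents $1/3$ and $2/3$. It also suggests a correction that leaves the cost of a replication unchanged.

**Proposition 4.3 (Corrected bootstrap).** With Rademacher multipliers, the replication
$$(1+\bar Z^2)\,T_n^*+\frac1n\,\beta(2\sigma\operatorname{Tr}\hat\Sigma)$$
gives a valid bootstrap whenever $r=o(n)$.

## 5 Conclusion

For a fixed law, the fast bootstrap needs much less regularity than a Fréchet derivative, but continuity of the kernel is not enough. For the Gaussian kernel at its usual scale, the range of validity is determined by the effective rank.

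These limits concern the calibration. Mixing the observations by Haar orthogonal matrices that fix $(1,\dots,1)$ preserves every Gaussian null law and gives an exact rotation test [14]. A direct implementation costs $O(n^3)$ per replication, which is the cost that [10] set out to avoid. We have not treated other bandwidth scales, constrained parameter sets, or the classical and corrected bootstraps outside the range $r=o(n)$.

## Appendix A. Proofs

After translating the data and the kernel, we take $m=0$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm, and "degree" refers to the Hermite expansion. The positive constants $c$ and $C$ do not depend on $n$.

### A.1 Proof of Theorem 3.1

Put $A_n=n^{-1/2}\sum_jh(Y_j)$ and $A_n^*=n^{-1/2}\sum_jw_jh(Y_j)$. Steps 1 to 4 show that
$$\mathbb E\|S_n-A_n+\sqrt n\,\delta_n\|^2\to0,\qquad \mathbb E\|S_n^*-A_n^*\|^2\to0.\tag{3}$$
In these steps we condition on $w$. Recall that $\sum_jw_j=0$ and $\mathbb E|w|^2\le n$.

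**1. Represent the fitted embedding and its derivative.**

Let $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$ and $g\sim\mathcal N(0,I_n)$. Set
$$\gamma=\Pi g,\qquad a=\frac{\mathbf 1}n+\frac\gamma{\sqrt n},\qquad t=|a|,\qquad Y_a=\sum_ja_jY_j.$$
Then $t$ has the law of $t_n$. Given the data, $Y_a\sim\mathcal N(\hat m,\hat\Sigma)$, so $N[\hat m,\hat\Sigma]=\mathbb E_\gamma\phi(Y_a)$.

If the $g_j$ are instead independent $\mathcal N(\varepsilon w_j/\sqrt n,\,1+\varepsilon w_j)$, then $Y_a\sim\mathcal N(\hat m+\varepsilon m^*,\hat\Sigma+\varepsilon\Sigma^*)$. Since $\phi$ is bounded, we may differentiate the density of $g$ under the integral. After integrating out $\bar g$, which is independent of $\gamma$, the term subtracted in $S_n^*$ becomes $\mathbb E_\gamma[Q\,\phi(Y_a)]$, where
$$Q=\langle w,\gamma\rangle+\frac{\sqrt n}2\gamma^\top W\gamma,\qquad W=\operatorname{diag}(w).$$
Because $\operatorname{Tr}(\Pi W\Pi)=0$, the two terms of $Q$ are harmonic polynomials on $\mathbf 1^\perp$.

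**2. Split by degree.**

Let $\phi_{t,k}$ be the component of degree $k$ of $G\mapsto\phi(tG)$, and let $M=\sup\|\phi\|$. Then $\sum_k\|\phi_{t,k}\|_2^2\le M^2$. By dominated convergence, $\phi_{t,k}\to\phi_{1,k}$ in $L^2$ as $t\to1$.

As a function of the data, $\phi(Y_a)$ has degree-$k$ component $\phi_{t,k}(Y_{a/t})$. By Lemma A.1, the correspondence
$$\phi_{t,k}(Y_{a/t})\longleftrightarrow(a/t)^{\otimes k}\otimes\phi_{t,k}$$
preserves inner products. We compute norms on the right-hand side.

**3. Treat the degrees 0, 1 and 2.**

Put $R=|\gamma|^2/(n-1)$. Given $t$, the vector $\gamma$ is uniform on a sphere of $\mathbf 1^\perp$. Therefore
$$\mathbb E[a\mid t]=\frac{\mathbf 1}n,\qquad \mathbb E[aa^\top\mid t]=\frac{(I_n-\Pi)+R\,\Pi}n,$$
$$\mathbb E[Q\mid t]=0,\qquad \mathbb E[Qa\mid t]=\frac{Rw}{\sqrt n},$$
$$\mathbb E[Qaa^\top\mid t]=\frac1{\sqrt n}\Big(R\,(W-\Pi W\Pi)+\frac{n-1}{n+1}R^2\,\Pi W\Pi\Big).$$
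The degree-$0$ components of $S_n$ and $S_n^*$ are thus $-\sqrt n\delta_n$ and $0$.

In degrees $k=1,2$, the empirical sum in $S_n$ has tensors $\mathbf 1/\sqrt n$ and $I_n/\sqrt n$, and the one in $S_n^*$ has tensors $w/\sqrt n$ and $W/\sqrt n$. Comparing with the display, each component of degree $1$ or $2$ is a sum of at most two terms
$$X\otimes\mathbb E[\phi_{1,k}-\vartheta\,\phi_{t,k}].$$
Here $|X|\le1$ for $S_n$ and $|X|\le|w|/\sqrt n$ for $S_n^*$. The scalar $\vartheta$ is one of $t^{-k}$, $Rt^{-k}$ and $\frac{n-1}{n+1}R^2t^{-2}$, each of which tends to $1$ in $L^1$. Since $t\to1$ in probability, these components vanish in the limit.

**4. Bound the higher degrees.**

Let $f=\sqrt n$ for $S_n$ and $f=Q$ for $S_n^*$. Given $t$, take an independent copy $\gamma'$ of $\gamma$, with associated $a'$ and $f'$. Let $\theta$ be the cosine of the angle between $\gamma$ and $\gamma'$, and let $\rho=\langle a,a'\rangle/t^2$. Then $|\rho|\le1$ and $|\rho|\le|\theta|+(1+|\gamma|^2)^{-1}$, so $\|\rho\|_p=O(n^{-1/2})$ for each $p$.

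By Jensen's inequality, the degrees $k\ge3$ contribute to (3) at most
$$\sum_{k\ge3}\big\|\mathbb E[f\,(a/t)^{\otimes k}\otimes\phi_{t,k}]\big\|^2\le M^2\,\mathbb E\sup_{k\ge3}\mathbb E[ff'\rho^k\mid t].$$
For $f=\sqrt n$ this is $O(n^{-1/2})$. For $f=Q$, the Funk–Hecke formula in degrees $1$ and $2$ gives
$$\mathbb E[QQ'\mid t,\theta]=R|w|^2\theta+\frac{n(n-1)}{2(n+1)}R^2\,\|\Pi W\Pi\|_{HS}^2\,\frac{(n-1)\theta^2-1}{n-2}.$$
This variable has $L^2$ norm $O(|w|^2)$. By Cauchy–Schwarz, the contribution is $O(|w|^2n^{-3/2})$. This proves (3).

**5. Pass to the limit.**

Let $\Gamma$ be centered Gaussian with the covariance of $h(Y_1)$. It is nonzero, because a bounded Gaussian polynomial of degree at most two is constant. Hence the distribution function $F$ of $\|\Gamma\|^2$ is continuous, and strictly increasing on $[0,\infty)$.

We have $A_n^*=n^{-1/2}\sum_jZ_jh(Y_j)+o_P(1)$. By the Hilbert space central limit theorem, $A_n$ and two independent replications of $A_n^*$ converge jointly to three independent copies of $\Gamma$. The first two moments of $\mathbb P(T_n^*\le x\mid\text{data})$ therefore tend to $F(x)$ and $F(x)^2$. As $F$ is continuous, this gives
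$$p_n=1-F(T_n)+o_P(1).$$

Along a subsequence where $\sqrt n\|\delta_n\|\to\infty$, (3) gives $T_n\to\infty$ and $p_n\to0$.

Along a subsequence where it is bounded, we may assume that $\sqrt n\delta_n\to\delta$ weakly and that $n\|\delta_n\|^2\to\|\delta\|^2+\ell$ with $\ell\ge0$. The covariance of $A_n$ is a fixed compact operator, so $\langle A_n,\sqrt n\delta_n-\delta\rangle\to0$ in $L^2$. Thus $T_n$ converges in law to $\|\Gamma-\delta\|^2+\ell$.

If $\delta=0$ and $\ell=0$, the p-value is asymptotically uniform. Otherwise this limit exceeds each $q>0$ with strictly larger probability than $\|\Gamma\|^2$ does. To see this, diagonalize the covariance and note that shifting a centered normal variable strictly lowers the probability of every symmetric interval. The theorem follows. ∎

### A.2 Proof of Theorem 3.2

Put $x=t_n^2-1$. Then $\mathbb Ex=0$, $\|x\|_p=O(n^{-1/2})$, and $\mathbb P(|x|>y)\le2e^{-cny^2}$ for $0\le y\le1$.

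**1. Translation-invariant kernels.**

Let $\psi(t)=\mathbb E\phi(tG)$ and $K(z)=\mathbb E\bar k(\sqrt zG,0)$. Then $\langle\psi(t),\psi(t')\rangle=K(t^2+t'^2)$. A bounded continuous function $K$ for which $K(z+z')$ is positive semi-definite is the Laplace transform of a finite measure $\nu$ on $[0,\infty)$ [1, Section 4.4]. Hence
$$\|\delta_n\|^2=\int\big(\mathbb Ee^{-yt_n^2}-e^{-y}\big)^2\,\nu(dy).$$
Use Taylor's formula at $t_n^2=1$, together with $\mathbb Ex=0$ and $y^2e^{-yz}\le z^{-2}$. Uniformly in $y$, the bracket is at most $\mathbb E[x^2\max(1,t_n^{-4})]=O(1/n)$. So $\|\delta_n\|=O(1/n)$, and Theorem 3.1 applies.

**2. Dilate finitely many coordinates.**

In this step and the next, condition $t_n$ on $|x|\le1/2$. This changes $\delta_n$ and $\mathbb Ex$ by $O(e^{-cn})$.

Write $G=\sum_j\sqrt{\lambda_j}g_je_j$ with $g_j$ independent standard normal. Let $L_J$ be the density of $t_n(g_1,\dots,g_J)$ relative to $\mathcal N(0,I_J)$, evaluated at $(g_1,\dots,g_J)$. With $x'$ an independent copy of $x$, a Gaussian integral and Taylor's formula give
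$$\mathbb EL_J^2=\mathbb E(1-xx')^{-J/2}\le1+\frac J2(\mathbb Ex)^2+CJ^2\big(\mathbb E[x^2e^{Jx^2/2}]\big)^2.$$
By the tail bound on $x$, there is $c_0>0$ such that
$$\|L_J-1\|_2\le CJ/n\qquad(J\le c_0n).\tag{4}$$
If $\Sigma$ has finite rank $J$, then $\delta_n=\mathbb E[\phi(G)(L_J-1)]+O(e^{-cn})=O(1/n)$. This completes statement 1.

**3. Bound the bias of Hölder kernels.**

Let $J_*$ be the largest power of two not exceeding $c_0n$. Removing the dilation from the coordinates $j>J_*$ changes $\delta_n$ by at most $C(n^{-1}\sum_{j>J_*}\lambda_j)^{s/2}$. What remains is
$$\mathbb E[\phi(G)(L_1-1)]+\sum_{J=1,2,4,\dots,J_*/2}\mathbb E[\phi(G)(L_{2J}-L_J)].$$

Fix $J$ and let $\varrho$ be the norm of the block $(g_j)_{J<j\le2J}$. Obtain $\tilde G$ from $G$ by rescaling this block to norm $\sqrt J$. The variable $\varrho$ is independent of the direction of the block and of all other coordinates. Also, $L_{2J}$ depends on the block only through $\varrho$, and averaging it over $\varrho$ gives $L_J$. Hence $\mathbb E[\phi(\tilde G)(L_{2J}-L_J)]=0$.

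Moreover $\mathbb E\|G-\tilde G\|^2\le\lambda_J\,\mathbb E(\varrho-\sqrt J)^2\le2\lambda_J$. By Cauchy–Schwarz and (4), the term of index $J$ has norm at most $C\lambda_J^{s/2}J/n$. Thus
$$\|\delta_n\|\le\frac Cn\Big(1+\sum_{J=1,2,4,\dots,J_*/2}J\lambda_J^{s/2}\Big)+C\Big(\frac1n\sum_{j>J_*}\lambda_j\Big)^{s/2}.$$
Suppose that $j\lambda_j^s\to0$. Then the dyadic sum is $o(\sqrt n)$. The tail sum is $o(n^{1-1/s})$; when $s=1$, this follows from $\operatorname{Tr}\Sigma<\infty$. So $\sqrt n\|\delta_n\|\to0$.

**4. Construct the counterexamples.**

Let $\Sigma$ have infinite rank. The kernel (1) is bounded and uniformly continuous. It is characteristic, because the Gaussian kernel on $\mathcal H$ is [6] and adding a kernel can only increase the MMD.

Choose $l=l(n)$ so that $J=2^{l-1}\in[n,2n)$. Along any subsequence where $J/n\to\kappa\in[1,2]$,
$$\chi_J-\sqrt J\Rightarrow\mathcal N(0,\tfrac12),\qquad t_n\chi_J-\sqrt J\Rightarrow\mathcal N(0,\tfrac{1+\kappa}2).$$
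Hence $\mathbb Ef_l(G)-\mathbb Ef_l(t_nG)\to e^{-1/4}(1-e^{-\kappa/4})$. Since $\|\delta_n\|^2$ is at least $\omega_l$ times the square of this difference,
$$n\|\delta_n\|^2\ge c\,2^{l(n)}\omega_{l(n)}\qquad\text{for large }n.\tag{5}$$
The choice $\omega_l=(3/4)^l$ proves statement 3.

Now suppose that $j\lambda_j^s\not\to0$, which forces $s<1$ and infinite rank. Consider weights with $\omega_l\le\lambda_{2^l}^s$, such that each nonzero weight is at most $3/4$ of the preceding nonzero one. The function $f_l$ is $\lambda_{2^l}^{-1/2}$-Lipschitz. For $\|y-y'\|=z$, it follows that
$$\sum_l\omega_l\big(f_l(y)-f_l(y')\big)^2\le\sum_{l:\,\omega_l>0}\min\big(4\omega_l,\ \omega_l^{1-1/s}z^2\big)\le Cz^{2s},$$
by splitting the sum at $\omega_l=z^{2s}$ into two geometric series. The kernel (1) is then $s$-Hölder.

By monotonicity of the eigenvalues, $2^l\lambda_{2^l}^s\ge c_1>0$ for infinitely many $l$. Take $\omega_l=c_12^{-l}$ for those $l$ and $\omega_l=0$ otherwise. By (5), the bootstrap is not valid.

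If $j\lambda_j^s\to\infty$, take instead $\omega_l=\min_{1\le i\le l}(3/4)^{l-i}\lambda_{2^i}^s$. Then
$$2^l\omega_l=\min_{1\le i\le l}(3/2)^{l-i}\,2^i\lambda_{2^i}^s\to\infty,$$
and Theorem 3.1 gives $p_n\to0$. ∎

### A.3 Proof of Proposition 4.2

From now on, rescale the data so that $\sigma=1/2$ and $\operatorname{Tr}\Sigma=\tau$. All bounds are uniform over covariances whose trace lies in a compact subset of $(0,\infty)$.

**1. Reduce to one dimension.**

Let $\xi=(\xi_k)$ be a sequence of independent standard normal variables, independent of everything else. Put
$$x_j=\sum_k\xi_k\langle Y_j,e_k\rangle,\qquad v=\sum_k\lambda_k\xi_k^2,\qquad u_j=x_j/\sqrt v,\qquad \hat v=\frac1n\sum_j(x_j-\bar x)^2.$$
Given $\xi$, we have $u\sim\mathcal N(0,I_n)$. Since $\bar k(Y_j,Y_l)=\mathbb E_\xi e^{i(x_j-x_l)}$, we get $T_n=\mathbb E_\xi|S|^2$ and $T_n^*=\mathbb E_\xi|S^*|^2$, where
$$S=\frac1{\sqrt n}\sum_j\big(e^{ix_j}-e^{i\bar x-\hat v/2}\big),$$
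$$S^*=\frac1{\sqrt n}\sum_jw_j\Big(e^{ix_j}-e^{i\bar x-\hat v/2}\big(ix_j-\tfrac12(x_j-\bar x)^2\big)\Big).$$

Let $He_k$ be the monic Hermite polynomials. In this representation $h(Y_j)$ becomes $h_v(u_j)$, with
$$h_v=e^{-v/2}\sum_{k\ge3}\frac{(i\sqrt v)^k}{k!}He_k,\qquad \pi(v):=\|h_v\|_2^2=e^{-v}\sum_{k\ge3}\frac{v^k}{k!}.$$
Thus $H_{jl}=\mathbb E_\xi[h_v(u_j)\overline{h_v(u_l)}]$. Define
$$A=n^{-1/2}\sum_jh_v(u_j),\qquad a_k=n^{-1/2}\sum_jHe_k(u_j)\quad(k=1,2),$$
and let $A^*$ and $a_k^*$ be the same sums with weights $w_j$.

We condition on $w$ in the event $\sum_jw_j^4\le Cn$, whose probability tends to one, and write $\omega=|w|^2/n$. In Steps 2 to 4, $v$ is fixed and implicit constants grow at most polynomially in $v$. The variables $A,A^*$ are bounded in $L^4$, and $a_k,a_k^*$ are bounded in every $L^p$.

**2. Expand to second order.**

Let $\zeta=i\bar x-(\hat v-v)/2=n^{-1/2}(i\sqrt v\,a_1-va_2/2)+va_1^2/(2n)$. Using $\sum_jw_j=0$,
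$$S-A=-\sqrt n\,e^{-v/2}\big(e^\zeta-1-\zeta+\bar x^2/2\big),$$
$$S^*-A^*=-e^{-v/2}\big[(e^\zeta-1)(i\sqrt v\,a_1^*-va_2^*/2)+e^\zeta\bar x\sqrt v\,a_1^*\big].$$
Since $\operatorname{Re}\zeta\le v/2$, the Taylor remainder of order $k$ of $e^{-v/2}e^\zeta$ is at most $|\zeta|^k$. Define
$$q(a,b)=-\tfrac i2v^{3/2}(a_1b_2+a_2b_1)+\tfrac14v^2a_2b_2.$$
Then, in $L^4$,
$$S-A=-\frac{e^{-v/2}}{2\sqrt n}q(a,a)+\frac Pn+O(n^{-3/2}),\qquad S^*-A^*=-\frac{e^{-v/2}}{\sqrt n}q(a,a^*)+\frac{P^*}n+O(n^{-3/2}),\tag{6}$$
where $P$ and $P^*$ are homogeneous cubic polynomials in $a_1,a_2,a_1^*,a_2^*$.

The differences $D=|S|^2-|A|^2$ and $D^*=|S^*|^2-|A^*|^2$ are therefore $O(n^{-1/2})$ in $L^2$. They are even functions of $u$, so they have only even degrees.

**3. Compute the degree 0.**

The sums $a_1,a_2,a_1^*,a_2^*$ are uncorrelated, with variances $1,2,\omega,2\omega$. Both $A$ and $A^*$ are uncorrelated with them. All joint fourth cumulants of these six sums are $O(1/n)$. Consequently $\mathbb E[\bar AP]$ and $\mathbb E[\overline{A^*}P^*]$ are $O(1/n)$, and
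$$\mathbb E|q(a,a)|^2=2v^3+\tfrac34v^4+O(1/n),\qquad \mathbb E|q(a,a^*)|^2=\omega\big(v^3+\tfrac14v^4\big)+O(1/n).$$
Next, $\mathbb E[\bar h_vHe_1He_2]=iv^{3/2}e^{-v/2}$ and $\mathbb E[\bar h_vHe_2^2]=v^2e^{-v/2}$. Hence
$$\mathbb E[\bar A\,q(a,a)]=\frac{e^{-v/2}}{\sqrt n}\big(v^3+\tfrac14v^4\big),\qquad \mathbb E[\overline{A^*}q(a,a^*)]=\omega\,\mathbb E[\bar A\,q(a,a)].$$
Inserting these values in (6) gives
$$\mathbb ED=-\frac{e^{-v}}n\Big(\frac{v^3}2+\frac{v^4}{16}\Big)+O(n^{-3/2}),\qquad \mathbb ED^*=-\omega\,\frac{e^{-v}}n\Big(v^3+\frac{v^4}4\Big)+O(n^{-3/2}).\tag{7}$$

**4. Bound the degree 2.**

We claim that the degree-$2$ components of $D$ and $D^*$ are $O(1/n)$ in $L^2$. By (6), it suffices to prove the bound $O(n^{-1/2})$ for the degree-$2$ component of
$$\overline{A^*}a_ka_l^*=n^{-3/2}\sum_{j,j',j''}w_jw_{j''}\,\overline{h_v(u_j)}\,He_k(u_{j'})\,He_l(u_{j''}),\qquad k,l\in\{1,2\}.$$
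The same argument with $w=\mathbf 1$ handles $D$. There are three kinds of terms.

- If $j\notin\{j',j''\}$, the term has no degree below $3$.
- If exactly one of $j',j''$ equals $j$, the term is a product of centered functions of two distinct coordinates. Its degree-$2$ part is a multiple of the product of those coordinates.
- If $j=j'=j''$, its degree-$2$ part is a multiple of $He_2(u_j)$.

By orthogonality, the triple sum has a degree-$2$ part of squared norm $O(|w|^4+n\sum_jw_j^4)=O(n^2)$. This proves the claim.

**5. Average over $\xi$.**

By Lemma A.2, degree $2$ contributes $O_P(n^{-1}r^{-1/2})$ to $\mathbb E_\xi D$ and $\mathbb E_\xi D^*$, and the degrees at least $4$ contribute $O_P(n^{-1/2}r^{-1})$. Both are $O_P(\epsilon_n)$. In (7), we have $\omega=1+O_P(n^{-1/2})$ and $\mathbb E|v-\tau|\le Cr^{-1/2}$, and $\beta$ is Lipschitz. Therefore
$$T_n-T_n^*=\frac1n\sum_{j,l}(1-w_jw_l)H_{jl}+\frac{\beta(\tau)}n+O_P(\epsilon_n).$$

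The $H_{jl}$ with $j<l$ are centered and uncorrelated, and $\|ww^\top-ZZ^\top\|_{HS}=O_P(\sqrt n)$. By Lemma A.3, replacing $w_jw_l$ by $Z_jZ_l$ off the diagonal costs $O_P(n^{-1/2}r^{-3/2})$.

By the same lemma, replacing each $H_{jj}$ by its mean costs $O_P\big(n^{-1}r^{-1/2}[\sum_j(w_j^2-1)^2]^{1/2}\big)$. The sum in brackets is $O_P(1)$ for Rademacher multipliers and $O_P(n)$ in general. ∎

### A.4 Proof of Theorem 4.1 and Proposition 4.3

Put $\varsigma^2=2\mathbb EH_{12}^2$ and $\bar\pi(\Sigma)=\mathbb EH_{11}=\mathbb E\pi(v)$. By Lemma A.3, $\varsigma\asymp r^{-3/2}$ and $\bar\pi(\Sigma)\asymp1$. We have $\epsilon_n=o(\varsigma)$ if $r=o(n)$, and $\epsilon_n=o(1/n)$ if $r\gg\sqrt n$. So $\epsilon_n=o(\varsigma+1/n)$ in all cases.

It suffices to argue along subsequences on which the ratios below converge and the limit $V$ of Lemma A.4 exists. Let $V',V^1,V^2,\dots$ be copies of $V$ and $\eta,\eta^1,\eta^2,\dots$ be standard normal, all independent of each other and of $V$.

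**1. Non-Rademacher multipliers.**

Here $\operatorname{Var}(Z_1^2)>0$. Set
$$\nu_n^2=\varsigma^2+\bar\pi(\Sigma)^2\operatorname{Var}(Z_1^2)/n,\qquad \kappa=\lim\varsigma/\nu_n\in[0,1].$$
The quantities $\epsilon_n$, $(nr)^{-1/2}$ and $1/n$ are all $o(\nu_n)$. By Proposition 4.2 and Lemma A.4, any fixed number $B$ of replications satisfy
$$\Big(\frac{T_n-T_n^{*b}}{\nu_n}\Big)_{b\le B}\Rightarrow\big(\kappa V-\kappa V^b-\sqrt{1-\kappa^2}\,\eta^b\big)_{b\le B}.$$
The limiting coordinates have no atoms, and $\mathbb Ep_n^B=\mathbb P(T_n^{*b}\ge T_n\text{ for all }b\le B)$. The method of moments gives
$$p_n\Rightarrow1-F_\kappa(\kappa V),\tag{8}$$
where $F_\kappa$ is the distribution function of $\kappa V'+\sqrt{1-\kappa^2}\,\eta$.

This limit is uniform if $\kappa=1$ and equals $1/2$ if $\kappa=0$. If $\kappa<1$, then $F_\kappa$ is continuous and strictly increasing. Uniformity would force $\kappa V$ to have distribution function $F_\kappa$, which is impossible because the variances are $\kappa^2$ and $1$. Finally, $\kappa=1$ means $r^3/n\to0$, and $\kappa=0$ means $r^3/n\to\infty$.

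**2. Rademacher multipliers.**

Now $|w|^2/n=1-\bar Z^2$, so (2) reads
$$T_n-T_n^*=U_n-U_n^*+\bar\pi(\Sigma)\bar Z^2+\frac{\beta(\tau)}n+O_P(\epsilon_n).\tag{9}$$
There are three cases, according to the limit of $n\varsigma\asymp n r^{-3/2}$.

- If $n\varsigma\to\infty$, then (8) holds with $\kappa=1$.
- If $n\varsigma\to0$, then $n(T_n-T_n^*)\ge\beta(\tau)-o_P(1)$. Since $\beta(\tau)\ge c$, we get $p_n\to0$.
- If $n\varsigma$ has a finite positive limit, then $\limsup\mathbb Ep_n\le\mathbb P(V'-V\ge c)<1/2$ for some $c>0$. So $p_n$ is not asymptotically uniform.

**3. The corrected bootstrap.**

Appendix A.3 gives $T_n^*=\bar\pi(\Sigma)+O_P(\varsigma+n^{-1/2})$, and $\operatorname{Tr}\hat\Sigma=\tau+O_P(n^{-1/2})$. The correction therefore adds $\bar\pi(\Sigma)\bar Z^2+\beta(\tau)/n+O_P(\epsilon_n)$ to $T_n^*$. By (9), $T_n$ minus the corrected replication equals $U_n-U_n^*+O_P(\epsilon_n)$. When $r=o(n)$, (8) holds with $\kappa=1$. This proves Proposition 4.3.

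**4. The classical bootstrap.**

Assume $r=o(n)$. Gaussian integration by parts gives
$$\mathbb E[|h_v|^2He_2]=2\,\mathbb E|h_v'|^2+2\operatorname{Re}\mathbb E[\bar h_vh_v'']=v^3e^{-v}=2v\pi'(v).$$
So the degree-$2$ part of $\frac1n\sum_jH_{jj}$ is
$$\Lambda_n=\frac1n\sum_j\mathbb E_\xi[\pi'(v)(x_j^2-v)].$$
By Lemma A.2, its higher degrees are $O_P(n^{-1/2}r^{-1})$. Since $\mathbb E_\xi D=O_P(\epsilon_n+1/n)$,
$$T_n=\bar\pi(\Sigma)+\Lambda_n+U_n+O_P(\epsilon_n+1/n).\tag{10}$$
Because $\pi'$ and $\pi''$ are bounded, Taylor's formula also gives
$$\bar\pi(\hat\Sigma)=\mathbb E_\xi\pi(\hat v)=\bar\pi(\Sigma)+\Lambda_n+O_P(1/n).$$

We have $\|\hat\Sigma-\Sigma\|_{HS}=O_P(n^{-1/2})=o_P(r^{-1/2})$. Hence $\hat\Sigma$ has trace $\tau+o_P(1)$ and effective rank $r(1+o_P(1))$. Apply (10) to the bootstrap sample, conditionally on the data, and subtract:
$$T_n-T_n^\circ=U_n-U_n^\circ-\Lambda_n^\circ+O_P(\epsilon_n+1/n).\tag{11}$$

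To identify the law of $U_n^\circ$, let $\xi'$ be an independent copy of $\xi$, with associated $v'$, and put $v_{12}=\sum_k\lambda_k\xi_k\xi_k'$. The covariance of $h(Y_1)$ has the same nonzero eigenvalues as the integral operator with kernel
$$\mathcal K(\xi,\xi')=e^{-(v+v')/2}\big(e^{v_{12}}-1-v_{12}-v_{12}^2/2\big).$$
On the convex set $|v_{12}|\le(v+v')/2$, its gradient in $(v,v',v_{12})$ is $O(v_{12}^2+|v_{12}|^3)$. Replacing $\Sigma$ by $\hat\Sigma$ changes these three arguments by $O(n^{-1/2})$ in every $L^p$, and $\|v_{12}\|_p=O(r^{-1/2})$. The operator thus changes by $O_P(\epsilon_n)=o_P(\varsigma)$ in Hilbert–Schmidt norm. By the Hoffman–Wielandt inequality, its ordered spectrum changes by no more in $\ell^2$. So Lemma A.4 has the same limit $V$ under $\hat\Sigma$.

Next, $n\operatorname{Var}\Lambda_n=2\,\mathbb E[\pi'(v)\pi'(v')v_{12}^2]$. This is $O(1/r)$, and it is equivalent to $2\tau^2\pi'(\tau)^2/r$ when $r\to\infty$. The same holds in probability under $\hat\Sigma$. Set
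$$\nu_n^2=\varsigma^2+\frac{2\tau^2\pi'(\tau)^2}{nr},\qquad \kappa=\lim\varsigma/\nu_n.$$
The error in (11) is $o_P(\nu_n)$.

The summands of $\Lambda_n^\circ$ have degree $2$. They are therefore uncorrelated with $h$, and their standardized third moments are bounded by Lemma A.1. By Lemma A.4, the conditional distribution function of $(U_n^\circ+\Lambda_n^\circ)/\nu_n$ tends to $F_\kappa$ in probability, while $U_n/\nu_n\Rightarrow\kappa V$. So (8) holds again. This time $\kappa=1$ means $r^2/n\to0$, and $\kappa=0$ means $r^2/n\to\infty$. ∎

### A.5 Auxiliary results

**Lemma A.1 (Mehler's formula and hypercontractivity, [9, Chapters 4 and 5]).** Let $u,u''$ be independent copies of a centered Gaussian element, and let $u'=\rho u+\sqrt{1-\rho^2}\,u''$. Hilbert-valued Hermite components $F_k$ and $F_l'$ of degrees $k$ and $l$ satisfy
$$\mathbb E\langle F_k(u),F_l'(u')\rangle=\mathbf 1_{\{k=l\}}\,\rho^k\,\mathbb E\langle F_k(u),F_k'(u)\rangle.$$
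For real scalar components and $p\ge2$, $\|F_k\|_p\le(p-1)^{k/2}\|F_k\|_2$.

The remaining lemmas use the notation of Appendices A.3 and A.4.

**Lemma A.2 (Averaging over frequencies).** Suppose that $F_v:\mathbb R^n\to\mathbb C$ has no component of degree below a fixed $k$, and that $\|F_v\|_2$ is at most $\varepsilon$ times a fixed polynomial in $v$. Then
$$\|\mathbb E_\xi F_v(u)\|_2\le C\varepsilon\,r^{-k/4}.$$

*Proof.* Given $(\xi,\xi')$, the vectors $u$ and $u'$ have coordinatewise correlation $\rho=v_{12}/\sqrt{vv'}$. Distinguishing whether $\min(v,v')\ge\tau/2$ gives
$$|\rho|\le\frac2\tau\big(|v_{12}|+|v-\tau|+|v'-\tau|\big).$$
By hypercontractivity, $\|\rho\|_p\le C_pr^{-1/2}$. Mehler's formula and Cauchy–Schwarz then yield
$$\|\mathbb E_\xi F_v(u)\|_2^2\le\mathbb E\big[|\rho|^k\,\|F_v\|_2\|F_{v'}\|_2\big]\le C\varepsilon^2r^{-k/2}.\qquad∎$$

**Lemma A.3.** We have $\mathbb EH_{11}\asymp1$, $\operatorname{Var}H_{11}\le C/r$, and $\|H_{12}\|_2\asymp\|H_{12}\|_4\asymp r^{-3/2}$.

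*Proof.* The function $\pi$ is increasing and bounded by one, and $\mathbb P(v\ge\tau/2)\ge c$ by the Paley–Zygmund inequality. This gives the first claim. The second follows from Lemma A.2, since $|h_v|^2$ is even.

Put $z=\|\Sigma\|_{HS}=\tau r^{-1/2}$. By Mehler's formula, the component of $H_{12}$ with degrees $k,l\ge3$ in $Y_1,Y_2$ has squared norm
$$\frac{\mathbb E[e^{-v-v'}v_{12}^{k+l}]}{k!\,l!}.$$

For the lower bound, take $k=l=3$. The weight $e^{-v}$ has mean at least $e^{-\tau}$. Tilting by it gives each $\xi_j$ the variance $(1+2\lambda_j)^{-1}\ge(1+2\tau)^{-1}$. Jensen's inequality under the tilted law then gives $\mathbb EH_{12}^2\ge cz^6$.

For the upper bound, $\mathbb Ee^{yv_{12}}=\prod_j(1-y^2\lambda_j^2)^{-1/2}\le C$ when $|y|\le1/(2z)$. Hence $\mathbb E|v_{12}|^k\le Ck!(2z)^k$, and the component of total degree $k$ has squared norm at most $C(4z)^k$. For $z\le1/24$, hypercontractivity gives
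$$\|H_{12}\|_4\le C\sum_{k\ge6}(12z)^{k/2}\le Cz^3.$$
For larger $z$, use $\|H_{12}\|_4\le\mathbb E_\xi\|h_v\|_4^2\le C$. ∎

**Lemma A.4 (Gaussian approximation).** Let $\mu_1\ge\mu_2\ge\dots$ be the covariance eigenvalues of $h(Y_1)$. Put $V_n=\varsigma^{-1}\sum_k\mu_k(\eta_k^2-1)$, with $\eta_k$ independent standard normal.

1. Every subsequence has a further subsequence along which $V_n$ converges in law to an atomless variable $V$ of variance one.
2. Fix $B$ independent multiplier sequences. Let $X_j$ be i.i.d. centered vectors of fixed dimension with bounded third moments. Assume that $X_j$ is a function of $(Y_j,Z_j^1,\dots,Z_j^B)$, uncorrelated with $h(Y_j)$ and with each $Z_j^bh(Y_j)$. Consider
$$\Big(\frac{U_n}\varsigma,\frac{U_n^{*1}}\varsigma,\dots,\frac{U_n^{*B}}\varsigma,\frac1{\sqrt n}\sum_jX_j\Big).$$
Replace this vector by $B+1$ independent copies of $V_n$ and an independent $\mathcal N(0,\operatorname{Cov}X_1)$ vector. The expectation of any function with three bounded derivatives then changes by $O(n^{-1/2})$.

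*Proof.* Choose a subsequence along which each $\mu_k/\varsigma$ has a limit $c_k$. Applying Lindeberg's theorem to the small weights gives
$$V=c_0\eta_0+\sum_{k\ge1}c_k(\eta_k^2-1),\qquad c_0^2+2\sum_{k\ge1}c_k^2=1.$$
This proves the first statement.

For the second, replace the vectors $(h(Y_j),Z_j^1h(Y_j),\dots,Z_j^Bh(Y_j),X_j)$ one at a time by centered Gaussian vectors with the same covariance. Every coordinate of the statistic is affine in the vector being replaced, so the Taylor terms of orders one and two cancel.

Given that vector, its contribution to a U-statistic is $2/(n\varsigma)$ times a sum of $n-1$ independent centered inner products. Each inner product has $L^4$ norm at most $C\|H_{12}\|_4$. This remains true after a replacement, since an inner product with a Gaussian vector is conditionally Gaussian with the same conditional variance. By Lemma A.3, the contribution is $O(n^{-1/2})$ in $L^4$. Each replacement thus costs $O(n^{-3/2})$, and all of them together cost $O(n^{-1/2})$.

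After all replacements, the $B+2$ blocks are independent. Each U-statistic has the form
$$\Big\|n^{-1/2}\sum_j\Gamma_j\Big\|^2-\frac1n\sum_j\|\Gamma_j\|^2,$$
with $\Gamma_j$ independent Gaussian vectors. After centering, the first term has the law of $\varsigma V_n$. The second has the same mean as the first and variance $\varsigma^2/n$. ∎
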